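# Optimally Stable Reconstruction of Low-Rank Matrices and Tensors Near the Minimal Sampling Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direct formula of Caiafa and Cichocki reconstructs a real $I\times I$ matrix from $2RI-R^2$ linear measurements, exactly the number of degrees of freedom of a rank-$R$ matrix. We measure stability by the factor by which the Frobenius error may exceed that of the best rank-$R$ approximation, with success probability $3/4$ for each fixed signal. With Gaussian sensing, their formula has factor $\Theta(R)$, and no decoder improves this order from the same projections. We prove that, for $I\ge CR^{18}$, the optimal factor over all non-adaptive linear sensors with the same number of measurements, and all decoders, is $\Theta(\sqrt R)$. It is attained by a non-iterative method that superposes an oversampled core on other measurements at no cost in their number. Some condition on $I$ is necessary, since the optimal factor is $\Theta(R)$ for $I=R+1$. We also consider tensors of fixed order $N$, side $I$ and multilinear rank $(R,\dots,R)$, which have $d=R^N+NR(I-R)$ degrees of freedom. With $d\le m\le I^N/2$ measurements, the squared factor is at least of order $\min\{R,m/(m-d)\}$. This order is attained throughout that range for matrices with $I\ge CR^{18}$, and for every $N$ once $m-d\ge\max\{27NR^2,R^{N-1}\}$.

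**Index Terms:** Compressed Sensing (CS), degrees of freedom, lower bounds, low-rank approximation, Tucker model.

## I. Introduction

Compressed Sensing (CS) recovers a structured signal from fewer linear measurements than it has entries. For low-rank models, the dimension $d$ of the model is the smallest number of measurements that allows exact recovery. Real signals only lie within some distance $\epsilon$ of the model, so one also asks for a reconstruction error of at most $K\epsilon$. This paper studies the best possible constant $K$ when the number $m$ of measurements is equal or close to $d$.

### A. Direct reconstruction from few measurements

Caiafa and Cichocki [1] gave a closed formula for recovering a tensor from its multi-way projections. For an $I\times I$ matrix $X$ and sensing matrices $\Phi_1,\Phi_2\in\mathbb R^{R\times I}$, it reads

$$\hat X=X\Phi_2^T(\Phi_1X\Phi_2^T)^\dagger\Phi_1X. \tag{1}$$

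They observed that the two projections contain only $2RI-R^2$ non-redundant numbers, which is exactly $d$. Their error bounds involve constants that depend on the signal and the sensing matrices, and they proposed truncating the pseudo-inverse to reduce the error.

Formula (1) is also known as the generalized Nyström approximation [2], [3], and its tensor version is analyzed in [4]. These works obtain stability by oversampling. Epperly and Webber [5] determined the sharp worst-case mean-square error of the oversampled matrix formula. Their lower bound covers all sensing matrices, but concerns that formula only. Tropp et al. [6] and Sun et al. [7] obtain better constants by measuring an additional, oversampled core. This gives $K=O(\sqrt R)$, but the core alone costs a surplus $m-d$ of order $R^N$ for tensors of order $N$.

Less is known near $m=d$. Li, Lee and Bresler [8] prove Hölder-type stability for random measurements slightly above $d$, which does not give an error linear in $\epsilon$. Breiding and Vannieuwenhoven [9] characterize the first-order sensitivity for a given sensor. Zhang [10] recovers tensors from $d$ entries, under conditions on the tensor. Table I compares the closest results.

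**Table I.** Stability constants for fixed $N$ and large $I$. Here $4\le p\le R$ is an oversampling parameter.

| Articles | Order | Surplus $m-d$ | Constant $K$ | Matching lower bound |
|---|---|---|---|---|
| Caiafa and Cichocki [1] | $2$ | $0$ | $\Theta(R)$, see Proposition III.3 | For these projections |
| Generalized Nyström [3], [5] | $2$ | $\Theta(pI)$ | $O(R/p)$ | For this formula, in mean square |
| Additional core [6], [7] | $\ge2$ | $\Theta(pI+R^N)$ | $O(\sqrt{R/p})$ | Not given |
| Current article, $I\ge CR^{18}$ | $2$ | $0$ | $\Theta(\sqrt R)$ | All linear sensors and decoders |
| Current article | $\ge3$ | $27NR^{N-1}$ | $\Theta(\sqrt R)$ | All linear sensors and decoders |

### B. Changing the sensor instead of the formula

Truncation cannot improve the worst-case order $R$ of (1), nor can any other processing of the same projections. One might suspect that this order is the price of having no redundant measurements. We show that, for large matrices, it is not. If $I\ge CR^{18}$, a different sensor with exactly $2RI-R^2$ outputs admits a direct reconstruction with $K=O(\sqrt R)$, and no non-adaptive linear sensor does better.

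More generally, we prove that the optimal constant satisfies

$$K^*(m)^2\asymp\min\Big\{R,\ \frac{m}{m-d}\Big\} \tag{2}$$

for $d\le m\le I^N/2$ in two cases: for matrices with $I\ge CR^{18}$, and for any fixed order $N$ when $m-d\ge\max\{27NR^2,R^{N-1}\}$. The lower bound needs neither of these two conditions. Thus, for large matrices, the first $I$ surplus measurements improve stability by at most a constant factor.

### C. Paper organization

Section II gives definitions and Gaussian estimates. Section III proves the lower bounds. Section IV constructs the sensor with exactly $d$ measurements. Section V treats oversampled tensors and completes the proof of (2). Section VI discusses the remaining cases.

## II. Notation, Definitions and Preliminary Results

### A. Tensor notation and the Tucker model

All data are real. Tensors are underlined and have $N\ge2$ modes, each of size $I$ unless stated otherwise. We write $X_{(n)}$ for the mode-$n$ unfolding and $\times_n$ for the mode-$n$ product, and abbreviate

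$$\underline X\times\{A_n\}=\underline X\times_1A_1\cdots\times_NA_N.$$

For matrices, $X_{(1)}=X$ and $X_{(2)}=X^T$. The symbols $\|\cdot\|$, $\|\cdot\|_F$, $\dagger$ and $\mathbf I$ denote the spectral norm, Frobenius norm, pseudo-inverse and identity. The orthogonal projector onto a subspace $\mathcal S$ is $P_{\mathcal S}$.

Fix $1\le R<I$. The model consists of the tensors whose unfoldings all have rank at most $R$. Its dimension is

$$d=R^N+NR(I-R).$$

We write $\epsilon=\epsilon(\underline X)$ for the Frobenius distance from $\underline X$ to the model.

### B. The optimal stability constant

A *scheme with $m$ measurements* draws a random seed, independently of the signal. The seed determines a linear map into $\mathbb R^m$. The reconstruction $\hat{\underline X}$ is any measurable function of the seed and the measurements. The scheme is *$K$-stable* if, for every fixed $\underline X$,

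$$\Pr\big(\|\hat{\underline X}-\underline X\|_F\le K\epsilon(\underline X)\big)\ge 3/4 .$$

This is instance optimality in probability [11]. Let $K^*(m)$ be the infimum of $K$ over all schemes.

### C. Gaussian estimates

For nonnegative random variables, $\xi\lesssim\zeta$ means that for every $\delta>0$ there is a constant $C$, depending only on $\delta$ and $N$, such that $\Pr(\xi>C\zeta)\le\delta$. A bounded number of these relations may be chained, added or multiplied, without any independence assumption. A relation that holds conditionally, with uniform constants, also holds unconditionally.

A *Gaussian matrix* has independent standard normal entries. The next two lemmas collect known tools, mainly from [12]–[14].

**Lemma II.1.** If $h$ is a nonzero centered Gaussian vector with any covariance, $a$ is fixed and $x>0$, then

$$\Pr\big(\|h-a\|^2\le x\,\mathbb E\|h\|^2\big)\le\sqrt{ex}. \tag{3}$$

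Moreover, let $G$ be a $p\times q$ Gaussian matrix and let $A,B$ be fixed.

1. $\|AGB\|_F\lesssim\|A\|_F\|B\|_F\lesssim\|AGB\|_F$.
2. $\|G\|\lesssim\sqrt{p+q}$. If $p\ge2q$, then $\|G^\dagger\|\lesssim p^{-1/2}$.
3. If $p=q$, then $\|(A+G)^{-1}\|_F\lesssim\sqrt q\lesssim\|G^{-1}\|_F$.
4. If $p\ge q$, then $\|G^\dagger\|_F^2\lesssim q/(p-q+1)$.

**Lemma II.2.** Let $A$ have at least $R$ rows and columns, and lie within Frobenius distance $\epsilon$ of a matrix of rank at most $R$. Let $\Omega$ be Gaussian with $R+p$ columns, $p\ge0$.

1. If $\Pi$ is an orthogonal projector whose range contains that of $A\Omega$, then $\|(\mathbf I-\Pi)A\|_F^2\lesssim\big(1+\frac R{p+1}\big)\epsilon^2$.
2. If $p=R$ and $\Pi$ projects onto $R$ leading left singular vectors of $A\Omega$, then $\|(\mathbf I-\Pi)A\|_F\lesssim\epsilon$.

Both lemmas are proved in Appendix A.

## III. Lower Bounds for Arbitrary Linear Sensors

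### A. Reduction to a tangent space

Write $e_{\mathbf i}=e_{i_1}\otimes\cdots\otimes e_{i_N}$ and $\underline X_0=\sum_{r\le R}e_r^{\otimes N}$. Let $\mathcal T$ be the span of the $d$ coordinate tensors with indices

$$\mathbf i\in\{1,\dots,R\}^N\qquad\text{or}\qquad \mathbf i=(r,\dots,r,i,r,\dots,r),\quad r\le R<i, \tag{4}$$

where $i$ may occupy any position.

Every element of $\mathcal T$ has the form $\underline C+\sum_n\underline X_0\times_nB_n$, with $\underline C$ supported on $\{1,\dots,R\}^N$. The tensor $(t\underline X_0+\underline C)\times\{\mathbf I+B_n/t\}$ belongs to the model. It equals $t\underline X_0$ plus that element, up to $O(1/t)$. Consequently, for every $\underline H$,

$$\limsup_{t\to\infty}\epsilon(t\underline X_0+\underline H)\le\|P_{\mathcal T^\perp}\underline H\|_F. \tag{5}$$

Given a $K$-stable scheme, apply an independent uniformly random orthogonal matrix in each mode before sensing, and undo it after reconstruction. The new scheme is still $K$-stable. The law of its null space $\mathcal N$ is invariant under orthogonal transformations of the modes. We assume this invariance throughout the section.

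Let $\mu_j\in[0,1]$ be the eigenvalues of $P_{\mathcal N}P_{\mathcal T}P_{\mathcal N}$ on $\mathcal N$, and define

$$\Lambda=\sum_j\frac1{1-\mu_j}\in[0,\infty],\qquad D=I^N-d .$$

Random rotations and a large-signal limit are also used in [5]. Here we combine them with Gaussian conditioning to cover every decoder.

**Lemma III.1.** If $\Pr(\Lambda\ge\gamma)\ge1/2$ for some $\gamma>0$, then $K^2\ge\gamma/(1400D)$.

*Proof.* Take $\underline X=t\underline X_0+\underline H$, where $\underline H$ is independent of the seed and centered Gaussian with covariance $\lambda^2P_{\mathcal T}+P_{\mathcal T^\perp}$. Given the seed and the measurements, $\underline X$ is Gaussian on a translate of $\mathcal N$. Its inverse covariance is the compression of $\mathbf I-(1-\lambda^{-2})P_{\mathcal T}$ to $\mathcal N$. Its total variance is therefore

$$\Lambda_\lambda=\sum_j\big(1-(1-\lambda^{-2})\mu_j\big)^{-1}.$$

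Stability and (3) give

$$\frac34\le\Pr\big(\epsilon(\underline X)^2>5D\big)+\mathbb E\min\Big\{1,\sqrt{5eK^2D/\Lambda_\lambda}\Big\}.$$

As $t\to\infty$, the first term on the right has upper limit at most $1/5$, by (5) and Markov's inequality. As $\lambda\to\infty$, $\Lambda_\lambda$ increases to $\Lambda$. Hence

$$\frac{11}{20}\le\frac12+\frac12\sqrt{5eK^2D/\gamma},$$

and the claim follows from $500e<1400$. ∎

### B. The general lower bound

The proof below is a leave-one-out argument, in the spirit of Mourtada's lower bound for random-design regression [15]. We leave out one direction in each mode, which removes at most a fraction $N/R$ of $\mathcal T$.

**Theorem III.2.** If $d\le m\le I^N/2$, then

$$K^*(m)^2\ge\frac1{2800}\max\Big\{1,\ \Big(1-\frac RI\Big)^N\frac{d}{m-d+Nd/R}\Big\}. \tag{6}$$

*Proof.* Since $\Lambda\ge\dim\mathcal N\ge I^N/2$, Lemma III.1 gives the first bound.

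For the second, put $\mathcal S=\mathcal N^\perp$ and $h=m-d+Nd/R$. Let $J$ be $P_{\mathcal T}P_{\mathcal S}P_{\mathcal T}$, restricted to $\mathcal T$. If $J$ is singular, then $\Lambda=\infty$. Otherwise, since $P_{\mathcal N}P_{\mathcal T}P_{\mathcal N}$ and $P_{\mathcal T}P_{\mathcal N}P_{\mathcal T}$ have the same nonzero eigenvalues,

$$\Lambda=\operatorname{tr}J^{-1}+\dim\mathcal N-d\ge\operatorname{tr}J^{-1}. \tag{7}$$

Fix an index $\mathbf i$ from (4). Let $\mathcal T_{\mathbf i}\subset\mathcal T$ be spanned by:

- the tensors $e_{\mathbf j}$ with $j_n\le R$ and $j_n\ne i_n$ for all $n$;
- the spaces $e_r\otimes\cdots\otimes\mathbb R^I\otimes\cdots\otimes e_r$, with $\mathbb R^I$ in any position, $r\le R$ and $r\notin\{i_1,\dots,i_N\}$.

Then $e_{\mathbf i}\perp\mathcal T_{\mathbf i}$. The codimension of $\mathcal T_{\mathbf i}$ in $\mathcal T$ is at most $NR^{N-1}+N^2(I-R)=Nd/R$. Define

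$$\mathcal S_{\mathbf i}=\mathcal S\cap\mathcal T_{\mathbf i}^\perp,\qquad \xi_{\mathbf i}=\|P_{\mathcal S_{\mathbf i}}e_{\mathbf i}\|_F^2 .$$

Suppose that $J$ is invertible. Then $P_{\mathcal S}$ is injective on $\mathcal T_{\mathbf i}$, so $\dim\mathcal S_{\mathbf i}\le h$. The tensor $s=P_{\mathcal S}J^{-1}e_{\mathbf i}$ satisfies $P_{\mathcal T}s=e_{\mathbf i}$. It therefore lies in $\mathcal S_{\mathbf i}$, and

$$1=\langle s,e_{\mathbf i}\rangle^2\le\|s\|_F^2\,\xi_{\mathbf i}=(J^{-1})_{\mathbf{ii}}\,\xi_{\mathbf i}. \tag{8}$$

To bound $\xi_{\mathbf i}$, apply in each mode $n$ an independent uniformly random orthogonal transformation of $\operatorname{span}\{e_l:l=i_n\text{ or }l>R\}$. These transformations preserve $\mathcal T_{\mathbf i}$, so they preserve the law of $\mathcal S_{\mathbf i}$. The image of $e_{\mathbf i}$ has second-moment operator at most $(I-R)^{-N}\mathbf I$. Thus

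$$\mathbb E\big[\xi_{\mathbf i}\,\mathbf 1\{\dim\mathcal S_{\mathbf i}\le h\}\big]\le h(I-R)^{-N}.$$

Sum over the $d$ indices and apply Markov's inequality. With probability at least $1/2$, either $J$ is singular or $\sum_{\mathbf i}\xi_{\mathbf i}\le2dh(I-R)^{-N}$. In both cases, by (7), (8) and the Cauchy–Schwarz inequality,

$$\Lambda\ge\frac{d(I-R)^N}{2h}.$$

Lemma III.1 and $D\le I^N$ complete the proof. ∎

### C. Multi-way projections and small matrices (N = 2)

The following proposition provides the benchmark for Section IV. The order $R$ in its first part is the one suggested by the oversampled estimates of [3], [5].

**Proposition III.3.** Let $N=2$. There is an absolute constant $c>0$ with the following properties.

1. Every $K$-stable scheme that observes only $\Phi_1X$ and $X\Phi_2^T$, for random $\Phi_n\in\mathbb R^{R\times I}$ with any joint law, has $K\ge cR$. With independent Gaussian $\Phi_n$, formula (1) has $K=O(R)$.
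2. $K^*(d)\ge cI/(I-R)$. In particular, $K^*(d)=\Theta(R)$ when $I=R+1$.

*Proof.* Here $\mathcal T^\perp$ is the lower right block, and $D=(I-R)^2$.

1) We may enlarge the row spaces so that both $\Phi_n$ have rank $R$. Then $\mathcal N=\ker\Phi_1\otimes\ker\Phi_2$. After the random rotations, these kernels are distributed as those of independent Gaussian matrices $[G_n,G_n']$, with $G_n$ of size $R\times R$. Each kernel is the graph of $-G_n^{-1}G_n'$. Since $\Lambda$ is the squared Frobenius norm of the inverse of $P_{\mathcal T^\perp}:\mathcal N\to\mathcal T^\perp$, Lemma II.1 gives

$$\Lambda=\prod_{n=1}^2\big(I-R+\|G_n^{-1}G_n'\|_F^2\big)\gtrsim R^2D .$$

Lemma III.1 gives the lower bound.

For the upper bound, let $Q$ be an orthonormal basis of the range of $X\Phi_2^T$, and put $F=(\mathbf I-QQ^T)X$. The error of (1) is $Q(\Phi_1Q)^\dagger\Phi_1F-F$, and $\Phi_1F$ is independent of $\Phi_1Q$ given $\Phi_2$. By Lemmas II.1 and II.2, its Frobenius norm is $\lesssim\sqrt R\|F\|_F\lesssim R\epsilon$.

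2) By invariance, the average of the numbers $1-\mu_j$ has expectation $D/I^2$. It is therefore at most $2D/I^2$ with probability at least $1/2$. On that event $\Lambda\ge I^2/2$, because $\dim\mathcal N\ge D$. Apply Lemma III.1. ∎

## IV. Optimally Stable Reconstruction From Exactly $2RI-R^2$ Measurements

The factor $R$ of formula (1) is a product of two factors $\sqrt R$. One comes from estimating a subspace from only $R$ projections, and the other from inverting a square random matrix.

An oversampled core $W$ removes the second factor [6]. The corresponding least-squares fit needs only $R^2$ combinations $G_1^TWG_2$ of its entries. However, $G_1$ and $G_2$ depend on the unknown signal, so a non-adaptive sensor cannot measure these combinations directly.

We let the signal perform the multiplication. A few reserved columns of $X$ lie close to the same subspace as all the others. Their entries are therefore approximately products of free coefficients with the entries of $G_1$. We add $W$ to some of these coefficients, and use reserved rows in the same way for $G_2$. Encoding products in a linear system is a familiar idea in algebraic complexity [16]. Here it must be done stably and without a single redundant equation.

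### A. The sensor

Let $N=2$ and $I\ge10R^3$. Put $\ell_1=2R$, $\ell_2=R$ and $s_n=2R^2\ell_n$. For $n=1,2$, draw independent Gaussian matrices

$$\Omega_n\in\mathbb R^{I\times R},\quad B_n\in\mathbb R^{I\times s_n},\quad\Gamma_n\in\mathbb R^{s_n\times s_n},\quad\Phi_n\in\mathbb R^{R\times I},\quad\Theta_n\in\mathbb R^{2R\times I}.$$

The reserved directions are the at most $5R^3$ columns of $\Psi_n=[\Omega_n,B_n]$. Set

$$P_1=\mathbf I-\Psi_2\Psi_2^\dagger,\qquad P_2=\mathbf I-\Psi_1\Psi_1^\dagger.$$

The signal splits into a main block $X^\circ=P_1XP_2$, two side blocks $S_n=P_nX_{(n)}\Psi_n$ and a corner $S_0=\Psi_2^TX\Psi_1$:

$$X=X^\circ+S_1\Psi_1^\dagger+(S_2\Psi_2^\dagger)^T+(\Psi_2^\dagger)^TS_0\Psi_1^\dagger. \tag{9}$$

Define

$$Z_n=P_nX_{(n)}\Omega_n,\qquad Y_n=s_n^{-1/2}P_nX_{(n)}B_n\Gamma_n,\qquad W=\Theta_1X^\circ\Theta_2^T .$$

Cut $Y_n$ into blocks $Y_n^{ab}$ of $R$ columns, where $1\le a\le2R$ and $1\le b\le\ell_n$. Write

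$$\Phi_nY_n^{ab}=D_n^{ab}+t_n^{ab}\,\mathbf I,\qquad\operatorname{tr}D_n^{ab}=0,$$

and collect the scalars in $T_n=(t_n^{ab})\in\mathbb R^{2R\times\ell_n}$. Let $\theta_{n,a}^T$ be row $a$ of $\Theta_n$. Let $V_n\in\mathbb R^{R\times\ell_n}$ have $b$th column $\sum_a(Y_n^{ab})^T\theta_{n,a}$.

The sensor records $Z_1$, $Z_2$, all the traceless matrices $D_n^{ab}$, and

$$M_1=R\,W+T_1,\qquad M_2=V_1^T+T_2,\qquad M_3=V_2. \tag{10}$$

All of these are linear functions of $X$, fixed in advance.

The columns of $Z_n$ lie in a known space of dimension $I-R-s_{3-n}$. For $n=1,2$, the matrices $D_n^{ab}$ and $M_n$ together contain $2R\ell_nR^2=Rs_n$ free numbers. Finally, $M_3$ contains $R^2$. The total is

$$\sum_{n=1}^2\big[R(I-R-s_n)+Rs_n\big]+R^2=2RI-R^2=d .$$

### B. The reconstruction formula

---

**Algorithm 1: Reconstruction from $2RI-R^2$ measurements**

**Require:** $Z_n$, $D_n^{ab}$, $M_1,M_2,M_3$ and the sensing matrices.

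**Ensure:** A reconstruction $\hat X$.

1. From $Z_n$ alone, choose $Q_n\in\mathbb R^{I\times R}$ with orthonormal columns whose range contains that of $Z_n$.
2. Set $A_n=Q_n(\Phi_nQ_n)^{-1}$, $G_n=\Theta_nA_n$ and $L_n=A_n(G_n^TG_n)^{-1}$.
3. Form $\bar V_n$ with $b$th column $\sum_a(A_nD_n^{ab})^T\theta_{n,a}$.
4. Set $M=R^{-1}\big[(G_1^TM_1+\bar V_1-M_2^T)G_2+(M_3-\bar V_2)^T\big]$ and $\hat X^\circ=L_1ML_2^T$.
5. Set $\hat T_1=M_1-R\,\Theta_1\hat X^\circ\Theta_2^T$ and $\hat T_2=M_2-(\bar V_1+G_1^T\hat T_1)^T$.
6. Set $\hat Y_n^{ab}=A_n(D_n^{ab}+\hat t_n^{ab}\mathbf I)$ and $\hat S_n=[Z_n,\ \sqrt{s_n}\,\hat Y_n\Gamma_n^{-1}]$.
7. Set $\hat S_0=\hat S_2^T(\hat X^\circ)^\dagger\hat S_1$.
8. Return (9), with each block replaced by its estimate.

---

The inverses in steps 2 and 6 exist almost surely. The basis $A_n$ is normalized by $\Phi_nA_n=\mathbf I$, as in [1]. Define the residuals

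$$F_n=(\mathbf I-Q_nQ_n^T)P_nX_{(n)},\qquad \tilde F_n=(\mathbf I-A_n\Phi_n)P_nX_{(n)}=F_n-A_n\Phi_nF_n.$$

The next lemma shows that step 4 cancels the unknown matrices $T_1$ and $T_2$.

**Lemma IV.1.** We have

$$V_n=\bar V_n+G_n^TT_n+N_n,\qquad M=G_1^TWG_2+R^{-1}(N_2^T-N_1G_2). \tag{11}$$

Here $N_n$ does not involve $\Gamma_{3-n}$. Conditionally on all sensing matrices except $\Gamma_n$, its entries are independent centered Gaussians with variance

$$v_n^2=s_n^{-1}\|\Theta_n\tilde F_nB_n\|_F^2.$$

*Proof.* Cut $\Gamma_n$ into column blocks $\Gamma_n^{ab}$ in the same way as $Y_n$. Then

$$Y_n^{ab}=A_n(D_n^{ab}+t_n^{ab}\mathbf I)+s_n^{-1/2}\tilde F_nB_n\Gamma_n^{ab}. \tag{12}$$

Transpose, multiply by $\theta_{n,a}$ and sum over $a$. This gives the first identity, where the $b$th column of $N_n$ is

$$s_n^{-1/2}\sum_a(\Gamma_n^{ab})^TB_n^T\tilde F_n^T\theta_{n,a}.$$

The blocks $\Gamma_n^{ab}$ are independent Gaussian matrices, which gives the stated law. By (10) and the first identity,

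$$G_1^TM_1+\bar V_1-M_2^T=R\,G_1^TW-N_1-T_2^T,\qquad (M_3-\bar V_2)^T=T_2^TG_2+N_2^T.$$

Substitution in step 4 gives the second identity. ∎

### C. Error upper bound

**Theorem IV.2.** For every $\delta>0$ there is a constant $C_\delta$ such that the following holds when $I\ge C_\delta R^{18}$. For every $X\in\mathbb R^{I\times I}$, with probability at least $1-\delta$, Algorithm 1 satisfies

$$\|\hat X-X\|_F\le C_\delta\sqrt R\,\epsilon(X).$$

*Proof.* We first bound the matrices used by the algorithm, and then the errors in the blocks of (9).

*Step 1: Basic estimates.* Put $\Xi_n=\Phi_nQ_n$ and $H_n=\Theta_nQ_n$. These are Gaussian matrices of sizes $R\times R$ and $2R\times R$. We have

$$G_n=H_n\Xi_n^{-1},\qquad L_n=Q_n(H_n^TH_n)^{-1}\Xi_n^T,\qquad L_nG_n^T=Q_nH_n^\dagger.$$

Lemma II.1 yields

$$\|H_n\|,\ \|\Xi_n^{-1}\|_F,\ \|A_n\|_F\lesssim R^{1/2},\qquad\|H_n^\dagger\|,\ \|L_n\|\lesssim R^{-1/2},\qquad\|G_n\|\lesssim R. \tag{13}$$

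The matrix $P_nX_{(n)}$ is independent of $\Omega_n$ and lies within $\epsilon$ of rank $R$. Lemma II.2 gives $\|F_n\|_F\lesssim\sqrt R\,\epsilon$.

Since $Q_n^TF_n=0$, the matrices $\Phi_nF_n$ and $\Xi_n$ are independent given $Q_n,F_n$, and

$$\|\tilde F_n\|_F^2=\|F_n\|_F^2+\|\Xi_n^{-1}\Phi_nF_n\|_F^2 .$$

Hence $\|F_n\|_F\le\|\tilde F_n\|_F\lesssim R\epsilon$.

The matrix $\tilde F_n$ depends only on $\Psi_{3-n}$, $\Omega_n$ and $\Phi_n$. It is therefore independent of $B_n$, $\Gamma_n$ and $\Theta_n$. Lemmas II.1 and IV.1 give

$$\sqrt R\,\|F_n\|_F\lesssim v_n\lesssim R^{3/2}\epsilon,\qquad \|N_n\|_F\lesssim R^{5/2}\epsilon,\qquad s_n^{-1/2}\|\tilde F_nB_n\Gamma_n\|_F\lesssim R^{5/2}\epsilon. \tag{14}$$

*Step 2: The main block.* Let $X'=Q_1Q_1^TX^\circ Q_2Q_2^T$ and $F=X^\circ-X'$. Then

$$\|F\|_F\le\|F_1\|_F+\|F_2\|_F\lesssim\sqrt R\,\epsilon.$$

As $F$ is independent of $\Theta_1,\Theta_2$, we also have $\|\Theta_1F\Theta_2^T\|_F\lesssim R^{3/2}\epsilon$. By (11),

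$$\hat X^\circ-X'=Q_1H_1^\dagger(\Theta_1F\Theta_2^T)(Q_2H_2^\dagger)^T+R^{-1}L_1N_2^TL_2^T-R^{-1}L_1N_1(Q_2H_2^\dagger)^T.$$

By (13) and (14), each term has Frobenius norm $\lesssim\sqrt R\,\epsilon$. Thus

$$\|\hat X^\circ-X^\circ\|_F\lesssim\sqrt R\,\epsilon. \tag{15}$$

*Step 3: The side blocks.* The column and row spaces of $\hat X^\circ-X'$ lie in the ranges of $Q_1$ and $Q_2$. Therefore

$$\|\Theta_1\hat X^\circ\Theta_2^T-W\|_F\le\|H_1\|\|H_2\|\|\hat X^\circ-X'\|_F+\|\Theta_1F\Theta_2^T\|_F\lesssim R^{3/2}\epsilon .$$

It follows that $\|\hat T_1-T_1\|_F\lesssim R^{5/2}\epsilon$. Next, (10) and (11) give

$$(\hat T_2-T_2)^T=N_1-G_1^T(\hat T_1-T_1),$$

so $\|\hat T_2-T_2\|_F\lesssim R^{7/2}\epsilon$. By (12),

$$\|\hat Y_n-Y_n\|_F\le\|A_n\|_F\|\hat T_n-T_n\|_F+s_n^{-1/2}\|\tilde F_nB_n\Gamma_n\|_F\lesssim R^4\epsilon .$$

Finally, $S_n=[Z_n,\sqrt{s_n}\,Y_n\Gamma_n^{-1}]$ and $\sqrt{s_n}\|\Gamma_n^{-1}\|\lesssim s_n\le4R^3$. Hence

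$$\|\hat S_n-S_n\|_F\lesssim R^7\epsilon,\qquad n=1,2. \tag{16}$$

*Step 4: The corner and the total error.* Appendix B gives an event $\mathcal E$ with $\Pr(\mathcal E^c)\le240R^4/I$ such that

$$\mathbf 1_{\mathcal E}\|\hat S_0-S_0\|_F\lesssim R^{18}\epsilon. \tag{17}$$

The errors (16) and (17) enter (9) with small weights, since $\|\Psi_n^\dagger\|\lesssim I^{-1/2}$. We conclude that

$$\mathbf 1_{\mathcal E}\|\hat X-X\|_F\lesssim\Big(\sqrt R+\frac{R^7}{\sqrt I}+\frac{R^{18}}I\Big)\epsilon,$$

which proves the theorem. ∎

The algorithm uses neither $\epsilon$ nor a truncation threshold. The theorem assumes nothing about the coherence or the singular values of $X$.

## V. Stability Versus the Number of Measurements

### A. Error upper bound for tensors of any order

We use the Tucker sketch of [7], but compress its core a second time. For $N=2$, this gives no essential gain over the method of [6]. For $N\ge3$, it reduces the surplus needed for $K=O(\sqrt R)$ to order $R^{N-1}$.

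**Theorem V.1.** If $k=m-d\ge27NR^2$, there is a non-iterative scheme with at most $m$ measurements such that, for every $\underline X$,

$$\|\hat{\underline X}-\underline X\|_F^2\lesssim\Big(1+\min\Big\{R,\frac{RI}k\Big\}+\frac{R^N}k\Big)\epsilon^2. \tag{18}$$

*Proof.* Put $p=\min\{R,\lfloor k/(3NI)\rfloor\}$ and $q=\lfloor k/3\rfloor$. All sensing matrices below are independent and Gaussian. Take $\Theta_n\in\mathbb R^{4R\times I}$, and let $\underline W=\underline X\times\{\Theta_n\}$, with vectorization $w$. Record:

- $X_{(n)}\Omega_n$ for each $n$, where $\Omega_n$ has $R+p$ columns;
- $W_{(n)}\Omega_n'$ for each $n$, where $\Omega_n'$ has $2R$ columns;
- $Gw$, where $G$ has $R^N+q$ rows.

The number of measurements is $d+9NR^2+NIp+q\le m$.

We first reconstruct $\underline W$, whose distance from multilinear rank $(R,\dots,R)$ is $\lesssim R^{N/2}\epsilon$. Let $Q_n'$ contain $R$ leading left singular vectors of $W_{(n)}\Omega_n'$. Put $Q'=Q_N'\otimes\cdots\otimes Q_1'$ and $f=(\mathbf I-Q'Q'^T)w$. Telescoping over the modes and applying Lemma II.2 gives $\|f\|\lesssim R^{N/2}\epsilon$.

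Define $\hat w=Q'(GQ')^\dagger Gw$. Its error is $Q'(GQ')^\dagger Gf-f$, and $Gf$ is independent of $GQ'$ given $Q',f$. By Lemma II.1,

$$\|\hat{\underline W}-\underline W\|_F^2\lesssim\Big(1+\frac{R^N}{q+1}\Big)R^N\epsilon^2 .$$

Now let $Q_n$ be an orthonormal basis of the range of $X_{(n)}\Omega_n$, and set $A_n=Q_n(\Theta_nQ_n)^\dagger$. Since $Q_n$ has at most $2R$ columns, $\|A_n\|\lesssim R^{-1/2}$. Return $\hat{\underline X}=\hat{\underline W}\times\{A_n\}$.

With $\underline F=\underline X-\underline X\times\{Q_nQ_n^T\}$, we have

$$\hat{\underline X}-\underline X=\big(\hat{\underline W}-\underline W+\underline F\times\{\Theta_n\}\big)\times\{A_n\}-\underline F.$$

Telescoping and Lemma II.2 give $\|\underline F\|_F^2\lesssim(1+R/(p+1))\epsilon^2$. By independence, $\|\underline F\times\{\Theta_n\}\|_F\lesssim R^{N/2}\|\underline F\|_F$. The squared error is therefore

$$\lesssim\Big(1+\frac R{p+1}+\frac{R^N}{q+1}\Big)\epsilon^2,$$

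which gives (18). ∎

### B. The optimal trade-off

**Theorem V.2.** There are an absolute constant $C_0$ and constants $c_N,C_N>0$, depending only on $N$, with the following properties. Let $d\le m\le I^N/2$, and put $\kappa=\min\{R,m/(m-d)\}$, with $\kappa=R$ when $m=d$. Then

$$K^*(m)^2\ge c_N\kappa.$$

Moreover, $K^*(m)^2\le C_N\kappa$ in each of these cases:

1. $m-d\ge\max\{27NR^2,R^{N-1}\}$;
2. $N=2$ and $I\ge C_0R^{18}$.

In particular, $K^*(2RI-R^2)=\Theta(\sqrt R)$ for matrices with $I\ge C_0R^{18}$.

*Proof.* Write $k=m-d$. Since $R^N\le I^N/2$, we have $1-R/I\ge1-2^{-1/N}$. Also,

$$\frac d{k+Nd/R}\ge\frac1{2N}\min\Big\{R,\frac dk\Big\},\qquad\kappa\le1+\min\Big\{R,\frac dk\Big\}.$$

The lower bound now follows from (6).

In case 1, each of the three terms in (18) is at most $\kappa$, because $m\ge d\ge\max\{RI,R^N\}$ and $k\ge R^{N-1}$.

In case 2, if $k\ge54R^2$, case 1 applies. Otherwise $\kappa=R$, provided $C_0\ge54$, and we use Theorem IV.2 with $\delta=1/4$. ∎

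## VI. Conclusions and Discussion

The results determine how far the matrix reconstruction of [1] can be improved in three respects:

1. With the same projections, its stability constant $\Theta(R)$ is optimal.
2. With the same number of arbitrary non-adaptive linear measurements, the optimum is $\Theta(\sqrt R)$ for $I\ge C_0R^{18}$, and a direct formula attains it.
3. With more measurements, up to $I^2/2$ and under the same size condition, the optimum is $\Theta\big(\sqrt{\min\{R,m/(m-d)\}}\big)$.

The same law holds for tensors of fixed order $N\ge3$, from a surplus of order $R^{N-1}$ up to $m=I^N/2$.

Two ranges remain open in general: tensors with a smaller surplus, and matrices with both $I<C_0R^{18}$ and $m-d<54R^2$. The exponent $18$ has not been optimized, and Algorithm 1 is not proposed as a practical sensor for images of ordinary size. Proposition III.3 shows that the size condition cannot be dropped altogether. All results concern real data and model error, with the measurements themselves taken exactly.

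## Appendix A: Proofs of Lemmas II.1 and II.2

*Proof of Lemma II.1.* Let $\lambda_i$ be the eigenvalues of the covariance of $h$, with sum $s$. Gaussian integration gives

$$\mathbb E e^{-t\|h-a\|^2}\le\prod_i(1+2t\lambda_i)^{-1/2}\le(1+2ts)^{-1/2}.$$

Markov's inequality with $t=1/(2xs)$ proves (3).

Part 1 follows from $\mathbb E\|AGB\|_F^2=\|A\|_F^2\|B\|_F^2$, Markov's inequality and (3).

For part 2, let $p\ge q$. By [13, Theorem II.13], each of the events $\sigma_{\max}(G)\ge\sqrt p+\sqrt q+t$ and $\sigma_{\min}(G)\le\sqrt p-\sqrt q-t$ has probability at most $e^{-t^2/2}$. For fixed $\delta$, this proves the claims for all but finitely many shapes. For those shapes, it suffices that $G$ has full rank almost surely.

For part 3, we follow [14]. Let $g$ be an independent standard Gaussian vector. Condition on $g$ and rotate it to the first coordinate axis. Then $\|(A+G)^{-1}g\|=\|g\|/\rho$, where $\rho$ is the distance from the first row of the rotated matrix to the span of the other rows. Given those rows, $\rho$ has the law of $|\mu+\gamma|$, with $\gamma$ standard normal and $\mu=0$ when $A=0$. Since $\Pr(|\mu+\gamma|\le x)\le x$, we get $\|(A+G)^{-1}g\|\lesssim\sqrt q$. The reverse relation holds when $A=0$. Part 1 transfers both relations to the Frobenius norm.

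For $p\ge q+2$, part 4 follows from the inverse Wishart identity $\mathbb E\|G^\dagger\|_F^2=q/(p-q-1)$; see [12]. For $p\le q+1$, it follows from part 3, since adding a row to an invertible matrix does not increase the Frobenius norm of its pseudo-inverse. ∎

*Proof of Lemma II.2.* As in [12], write $A=A_0+E$, where $A_0=AVV^T$ and $V$ contains $R$ leading right singular vectors. Then $EV=0$, so $E\Omega$ is independent of $V^T\Omega$. Also,

$$A_0=A_0\Omega(V^T\Omega)^\dagger V^T.$$

For part 1,

$$\|(\mathbf I-\Pi)A\|_F\le\|A-A\Omega(V^T\Omega)^\dagger V^T\|_F\le\epsilon+\|E\Omega(V^T\Omega)^\dagger\|_F,$$

and Lemma II.1 applies.

For part 2, optimality of $\Pi$ gives $\|(\mathbf I-\Pi)A\Omega\|_F\le\|E\Omega\|_F$. Hence $\|(\mathbf I-\Pi)A_0\Omega\|_F\le2\|E\Omega\|_F$, and

$$\|(\mathbf I-\Pi)A\|_F\le\epsilon+2\|E\Omega\|_F\|(V^T\Omega)^\dagger\|\lesssim\epsilon.\qquad∎$$

## Appendix B: Bound for the Corner Block

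Write $X=X_0+E$, where $X_0=U_1\Sigma U_2^T$ is a truncated SVD and each $U_n$ has $R$ columns. Let $\mathcal E$ be the event

$$\|(\mathbf I-P_1)U_1\|\le\tfrac14,\qquad\|(\mathbf I-P_2)U_2\|\le\tfrac14,\qquad\|(\mathbf I-P_2)E^T\|_F\le\tfrac\epsilon4 .$$

Each $\mathbf I-P_n$ projects onto a uniformly random subspace of dimension at most $5R^3$. Markov's inequality for the squared Frobenius norms gives $\Pr(\mathcal E^c)\le240R^4/I$. All bounds below are asserted on $\mathcal E$, that is, with the smaller side multiplied by its indicator. We do not condition on $\mathcal E$.

*Expansion of the error.* Define

$$J_1=U_2(U_2^TP_2U_2)^{-1}U_2^T\Psi_1,\qquad J_2=U_1(U_1^TP_1U_1)^{-1}U_1^T\Psi_2 .$$

Then $\|J_n\|\lesssim R^{3/2}$. With $X_0^\circ=P_1X_0P_2$, direct multiplication gives

$$X_0^\circ J_1=P_1X_0\Psi_1,\qquad(X_0^\circ)^TJ_2=P_2X_0^T\Psi_2,\qquad J_2^TX_0^\circ J_1=\Psi_2^TX_0\Psi_1.$$

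Put $\Delta_1=\hat S_1-\hat X^\circ J_1$ and $\Delta_2=\hat S_2-(\hat X^\circ)^TJ_2$. We have

$$\Delta_1=(\hat S_1-S_1)+P_1E\Psi_1+(X_0^\circ-\hat X^\circ)J_1,$$

and similarly for $\Delta_2$. Thus (15) and (16) imply $\|\Delta_n\|_F\lesssim R^7\epsilon$. Expanding as in the matrix error analysis of [1],

$$\begin{aligned}\hat S_0-S_0={}&J_2^T(\hat X^\circ-X_0^\circ)J_1-\Psi_2^TE\Psi_1\\&+J_2^T\hat X^\circ(\hat X^\circ)^\dagger\Delta_1+\Delta_2^T(\hat X^\circ)^\dagger\hat X^\circ J_1+\Delta_2^T(\hat X^\circ)^\dagger\Delta_1 .\end{aligned}$$

Therefore

$$\|\hat S_0-S_0\|_F\lesssim R^9\epsilon+R^{14}\epsilon^2\|(\hat X^\circ)^\dagger\|. \tag{19}$$

If $\epsilon=0$, this proves (17). Assume now that $\epsilon>0$. We show that the noise $N_2$ keeps the core of $\hat X^\circ$ away from singularity.

*A lower bound on the noise.* Let $P$ be any orthogonal projector of rank at least $I-R$. Then $\|X^TP\|_F\ge\epsilon$. Since $X^T=U_2U_2^TX^T+E^T$,

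$$\|(\mathbf I-P_2)X^TP\|_F\le\tfrac14\|X^TP\|_F+\tfrac\epsilon4\le\tfrac12\|X^TP\|_F .$$

Hence $\|P_2X^TP\|_F\ge\epsilon/2$ for every such $P$. In other words, $P_2X^T$ is at distance at least $\epsilon/2$ from every matrix of rank at most $R$. In particular, $\|F_2\|_F\ge\epsilon/2$, and (14) gives

$$\sqrt R\,\epsilon\lesssim v_2.$$

*Inverting the core.* In the expression (11) for $M$, only the term $R^{-1}N_2^T$ involves $\Gamma_2$. Conditionally on the other sensing matrices, $M$ is thus a fixed matrix plus $v_2/R$ times an $R\times R$ Gaussian matrix. Part 3 of Lemma II.1 yields

$$\|M^{-1}\|\lesssim R^{3/2}/v_2\lesssim R/\epsilon .$$

Using $L_n=Q_n(H_n^TH_n)^{-1}\Xi_n^T$ and (13), we obtain

$$\|(\hat X^\circ)^\dagger\|\le\|M^{-1}\|\prod_{n=1}^2\|H_n\|^2\|\Xi_n^{-1}\|\lesssim R^4/\epsilon .$$

Substitution in (19) proves (17). ∎
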